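\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate,1]{label={\upshape(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\cost}{\mathbf{K}}
\newcommand{\tcost}{\widetilde{\mathbf{K}}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\hess}{\operatorname{Hess}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Cut}{\operatorname{Cut}}
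\newcommand{\dv}{\operatorname{div}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\wto}{\xrightarrow{\ w\ }}

\title{\large\bfseries A SHARP SECOND-ORDER VARADHAN THEOREM FOR DIFFUSION FR\'ECHET FUNCTIONS ON COMPACT RIEMANNIAN MANIFOLDS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately diffusion Fr\'echet functions approximate the classical Fr\'echet function across the cut locus. On every compact Riemannian manifold and for every $C^{1,1}$ density, the time derivative of the Hessian lies between $-C$ and $C\log(e/t)$. The Hessians therefore converge uniformly at the rate $t\log(1/t)$. This rate is attained on spheres with metrics arbitrarily close to the round one, and it improves to $t$ in the absence of conjugate cut points. We also bound third derivatives uniformly in time, and show that Fr\'echet functions of smooth densities need not be $C^3$. As consequences we obtain the first-order bias of diffusion means, an estimator of the Hessian that includes the correction of \citet{hotz} without locating the cut locus, and valid confidence regions for the Fr\'echet mean.
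\end{abstract}

\section{Introduction}

Let $\M$ be a compact Riemannian manifold with distance $d$. The Fr\'echet mean of a probability distribution $\mu$ on $\M$ minimizes
\[
F^0_\mu(x)=\int_\M d^2(x,y)\dd\mu(y).
\]
Inference for this mean rests on the Hessian of $F^0_\mu$ \citep{bp}. If $\mu$ has mass near the cut locus, this Hessian need not be the average of the Hessians of $d^2(\cdot,y)$. \citet{hotz} identified the missing term as an integral over the cut locus. The sample Hessian does not see this term, and on most manifolds the cut locus is not known explicitly.

The heat kernel $K$ supplies a smooth replacement for the squared distance.

\begin{theorem*}[\citealp{varadhan}]
The functions $\cost^t(x,y)=-2t\log K(t,x,y)$ converge to $d^2(x,y)$ uniformly on $\M\times\M$ as $t\to0^+$.
\end{theorem*}

Averaging $\cost^t$ against $\mu$ gives the diffusion Fr\'echet function $F^t_\mu$, whose minimizers are the diffusion means of \citet{ehhs}. \citet{cao} proved a central limit theorem (CLT) for diffusion means that is uniform in time down to $t=0$, under the hypothesis that the Hessians of $F^t_\mu$ converge uniformly. To use $F^t_\mu$ in place of $F^0_\mu$ at a given sample size, one has to know the size of the error. That is, one needs a quantitative form of Varadhan's theorem for two derivatives, valid across the cut locus.

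Pointwise estimates do not give it. Already on the circle, $\partial_t\hess_x\cost^t(x,y)$ has size $t^{-2}$ near the cut point, and its absolute value has integral of order $t^{-1}$ in $y$. On a homogeneous space one can move the $x$-derivatives onto the density by means of Killing fields. On a general manifold there are no such fields, and the cut locus changes its shape as $x$ moves. We show that almost complete cancellation takes place nevertheless, and that what survives has a sign.

\subsection{Overview of the Main Results}

Let $\mu$ have a density $\psi\in C^{1,1}(\M)$. No assumption is made on the geometry of the compact manifold $\M$.
\begin{itemize}
\item A two-sided differential inequality (Theorem~\ref{thm:main}):
\[
-C\,I\ \le\ \partial_t\hess_x(F^t_\mu)\ \le\ C\log(e/t)\,I,\qquad x\in\M,\ t\in(0,1].
\]
Hence $\hess(F^t_\mu)-\hess(F^0_\mu)$ lies between $-CtI$ and $Ct\log(e/t)I$.
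\item Optimality (Theorem~\ref{thm:log}). The rate $t\log(1/t)$ is attained in every dimension $m\ge2$. The logarithm can occur only at points that have a conjugate cut point.
\item Regularity that is uniform in time (Theorem~\ref{thm:third}). The third derivatives of $F^t_\mu$ are bounded independently of $t$. The limit $F^0_\mu$ need not be $C^3$, even for the uniform distribution on a flat manifold.
\item A first-order expansion in $C^1(\M)$ (Theorem~\ref{thm:first}):
\[
F^t_\mu=F^0_\mu+mt\log(2\pi t)+t\,\bbe_{\Xi\sim\mu}[\log\Theta(\cdot,\Xi)]+o(t),
\]
where $\Theta$ is the Jacobian of the exponential map. It gives the bias of diffusion means (Theorem~\ref{thm:bias}).
\item Inference for the Fr\'echet mean (Theorems~\ref{thm:hessest} and~\ref{thm:wald}). The empirical diffusion Hessian estimates $\hess(F^0_\mu)$, correction included, with error $n^{-1/3}(\log n)^{2/3}$. If $n^{-1}\log n\ll t_n\ll n^{-1/2}$, the usual sandwich confidence region around the empirical diffusion $t_n$-mean is valid for a unique nondegenerate Fr\'echet mean.
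\item A gap in the possible rates (Theorem~\ref{thm:gap}). An empirical Fr\'echet mean that does not converge at the rate $n^{-1/2}$ converges no faster than $n^{-1/4}$. The latter rate occurs for a smooth density.
\end{itemize}

The proof writes $K$ as the partition function of a Gibbs measure on a small geodesic sphere around $y$. Then $\partial_t\cost^t$ is essentially the entropy of that measure. We show that the second $x$-derivative of the Gibbs weight equals a divergence in $y$, plus an integrable error, minus a nonnegative Gram determinant (Lemma~\ref{lem:identity}). The Gibbs measure has total mass one, and this forces the determinant to be integrable uniformly in $t$. All the estimates follow from this fact. No structure theory of the cut locus is used.

\subsection{Related Works}

\citet{ehhs} proved that diffusion means approach Fr\'echet means as $t\to0^+$, without a rate. \citet{cao} gave a criterion for the pointwise convergence of the Hessians and verified it on the circle and the flat torus. At $t=0$, \citet{qyy} recently removed the geometric hypotheses of \citet{hotz}. Their Proposition~1 shows that $F^0_\mu$ is $C^2$ when the density is continuous, with an explicit formula for the Hessian. We recover the $C^2$ statement by a different route. Without a density, $F^0_\mu$ may fail to be $C^1$ on every open set \citep{lh}. Rates slower than $n^{-1/2}$ were found on the circle by \citet{hh} and on spheres by \citet{eh}.

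\medskip
\noindent\textbf{The Heat Kernel at the Cut Locus.} Representing $K$ as a Laplace integral over intermediate points goes back to \citet{molchanov}. \citet{neel} and \citet{ns} expressed logarithmic derivatives of $K$ as cumulants of the resulting measures, and we build on that point of view. Neel also found the distributional limit of the Hessian, differentiating and integrating in the same variable. Here we differentiate in $x$ and integrate in $y$. Our comparison of motion in $x$ with motion along geodesics is in the spirit of the Lipschitz estimates for the cut time of \citet{it} and \citet{ln}. The lower bound in Theorem~\ref{thm:main} recalls the matrix Harnack inequality of \citet{hamilton}, but it involves one more derivative, and it holds only after averaging in $y$. A related derivative in the temperature was estimated by \citet{delalande} for semi-discrete entropic transport, with constants depending on the separation of the atoms. To our knowledge, no rate for the convergence of $\hess(F^t_\mu)$ was known on general compact manifolds.

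\section{Setup}

Let $(\M,g)$ be a smooth compact connected Riemannian manifold without boundary, of dimension $m\ge2$. The estimates for the circle follow by taking its product with a second circle. Let $K$ be the heat kernel of $\frac12\Delta_g$. Put $\cost^0=d^2$ and
\[
\cost^t=-2t\log K(t,\cdot,\cdot),\qquad \tcost^t=\cost^t-mt\log(2\pi t)\qquad(t>0).
\]
For a bounded function $\psi$ define
\[
F^t_\psi(x)=\int_\M\cost^t(x,y)\psi(y)\dd y,\qquad \tF^t_\psi(x)=\int_\M\tcost^t(x,y)\psi(y)\dd y,
\]
with $\tF^0_\psi=F^0_\psi$. These two functions differ by a constant in $x$. We write $\|\psi\|_k$ for the $W^{k,\infty}$ norm. Thus $\|\psi\|_0$, $\|\psi\|_1$ and $\|\psi\|_2$ are the supremum, Lipschitz and $C^{1,1}$ norms. Hessians are viewed as symmetric operators or as quadratic forms, and $I$ is the identity. For $y\notin\Cut_x$, let $\Theta(x,y)>0$ be the Jacobian of $\Exp_x$ at $\Log_xy$.

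When $\psi$ is the density of $\mu$, we also write $F^t_\mu$, and $x^t_\star$ denotes a minimizer. Given independent samples $\Xi,\xi_1,\xi_2,\dots$ from $\mu$, put $F^t_n=n^{-1}\sum_{i\le n}\cost^t(\cdot,\xi_i)$, and let $x^t_n$ be a measurable choice of minimizer.

\section{Convergence Rates of Gradients and Hessians}\label{sec:rates}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $\M$, such that for all nonnegative $\psi\in C^{1,1}(\M)$, all $x\in\M$ and all $t\in(0,1]$,
\begin{equation}\label{eq:main}
-C\|\psi\|_2\,I\le\partial_t\hess_x(F^t_\psi)\le C\big(\|\psi\|_2+\|\psi\|_0\log(1/t)\big)I .
\end{equation}
Consequently $F^0_\psi\in C^2(\M)$, and
\begin{gather}
-Ct\|\psi\|_2\,I\le\hess_x(F^t_\psi)-\hess_x(F^0_\psi)\le Ct\big(\|\psi\|_2+\|\psi\|_0\log(1/t)\big)I,\label{eq:rate}\\
\int_\M\big\|\hess_x(F^t_\psi)-\hess_x(F^0_\psi)\big\|\dd x\le Ct\|\psi\|_2.\label{eq:L1rate}
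\end{gather}
\end{theorem}

The lower bound says that $\hess_x(F^t_\psi)+Ct\|\psi\|_2I$ is nondecreasing in $t$. Up to an error $O(t)$, diffusion can only make the Fr\'echet function more convex. The next theorem shows that the gain can exceed $O(t)$, and that conjugate points are responsible.

\begin{theorem}\label{thm:log}\leavevmode
\begin{enumerate}
\item Suppose that no minimizing geodesic from $x_0$ ends at a point conjugate to $x_0$ along it. Then there is a constant $C$ such that $\|\hess_x(F^t_\psi)-\hess_x(F^0_\psi)\|\le Ct\|\psi\|_2$ for all $x$ in a neighborhood of $x_0$, all $t\in(0,1]$ and all nonnegative $\psi\in C^{1,1}(\M)$.
\item For every $m\ge2$ there are a compact $m$-manifold, a unit tangent vector $v$ at a point $x$, and $c>0$, such that the uniform distribution $\mu$ satisfies
\[
\hess_x(F^t_\mu)(v,v)-\hess_x(F^0_\mu)(v,v)\ge c\,t\log(1/t)\quad\text{for all small }t>0.
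\]
\end{enumerate}
\end{theorem}

The same cancellation controls a third derivative in space.

\begin{theorem}\label{thm:third}
There is a constant $C$, depending only on $\M$, such that for all $x\in\M$, $t\in(0,1]$ and Lipschitz $\psi$,
\begin{equation}\label{eq:third}
\int_\M\|\hess_x\cost^t(\cdot,y)\|\dd y\le C,\qquad \|\nabla^3_xF^t_\psi\|\le C\|\psi\|_1 .
\end{equation}
Hence $\tF^t_\psi\to F^0_\psi$ in $C^2(\M)$ for every continuous $\psi$, and $F^0_\psi\in C^{2,1}(\M)$ for every Lipschitz $\psi$. In every dimension $m\ge2$ there is a compact flat manifold whose uniform distribution has a Fr\'echet function that is not $C^3$.
\end{theorem}

\begin{remark}
By Fatou's lemma, \eqref{eq:third} also makes $y\mapsto\hess_x\cost^0(\cdot,y)$ integrable. So the convergence and integrability hypotheses in the uniform CLT of \citet{cao} hold for every continuous density.
\end{remark}

For one derivative there is no logarithm, and the leading error is explicit. Define
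\[
G_\psi(x)=\int_\M\log\Theta(x,y)\,\psi(y)\dd y .
\]

\begin{theorem}\label{thm:first}
Let $\psi\in C^1(\M)$. Then $G_\psi\in C^1(\M)$, and $t\mapsto\tF^t_\psi$ is a continuously differentiable map from $[0,1]$ to $C^1(\M)$ whose derivative at $0$ is $G_\psi$. In particular, $\|\tF^t_\psi-F^0_\psi-tG_\psi\|_{C^1}=o(t)$.
\end{theorem}

\section{Limit Theorems for Diffusion Means}\label{sec:stat}

In this section $\mu$ has a density $\psi$. Whenever $x^0_\star$ appears, we assume that it is the unique Fr\'echet mean and write
\[
H=\hess_{x^0_\star}(F^0_\mu),\qquad \Omega=4\operatorname{Cov}\big(\Log_{x^0_\star}\Xi\big).
\]
The matrix $\Omega$ is positive definite because $\mu$ has a density.

\subsection{The Bias of Diffusion Means}

\begin{theorem}\label{thm:bias}
Let $\psi\in C^1(\M)$ and let $H$ be positive definite. There is $t_0>0$ such that $x^t_\star$ is unique for $t\le t_0$. The path $t\mapsto x^t_\star$ is $C^1$ on $[0,t_0]$, and
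\[
\Log_{x^0_\star}x^t_\star=tb+o(t),\qquad b=-H^{-1}\grad_{x^0_\star}(G_\psi).
\]
\end{theorem}

On a flat manifold $b=0$. On the unit sphere $\Theta=(\sin r/r)^{m-1}$ with $r=d(x,y)$. Writing $r=d(x^0_\star,\Xi)$, we get
\[
b=-(m-1)H^{-1}\,\bbe\big[(r^{-2}-r^{-1}\cot r)\Log_{x^0_\star}\Xi\big].
\]

\subsection{Estimating the Hessian}

\begin{theorem}\label{thm:hessest}
Let $\psi$ be bounded, $n\ge3$ and $n^{-1}\log n\le t\le1$. There is a constant $C$, depending only on $\M$ and $\|\psi\|_0$, such that with probability at least $1-1/n$,
\[
\sup_{x\in\M}\|\hess_x(F^t_n)-\hess_x(F^t_\mu)\|\le C\sqrt{\frac{\log n}{nt}}.
\]
If $\psi\in C^{1,1}(\M)$ and $t=(n\log n)^{-1/3}$, it follows that
\[
\sup_{x\in\M}\|\hess_x(F^t_n)-\hess_x(F^0_\mu)\|=O_\bbp\big(n^{-1/3}(\log n)^{2/3}\big).
\]
\end{theorem}

For a sequence $t_n>0$, put $\hat x_n=x^{t_n}_n$ and
\[
\hat H_n=\hess_{\hat x_n}(F^{t_n}_n),\qquad \hat\Omega_n=\frac1n\sum_{i=1}^n\big(\grad_{\hat x_n}\cost^{t_n}(\cdot,\xi_i)\big)^{\otimes2}.
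\]

\begin{theorem}\label{thm:wald}
Let $\psi\in C^1(\M)$ and let $H$ be positive definite. Suppose that $nt_n/\log n\to\infty$ and $\sqrt n\,t_n\to c\in[0,\infty)$. Then
\[
\sqrt n\,\Log_{x^0_\star}\hat x_n\wto\mathcal N\big(cb,\ H^{-1}\Omega H^{-1}\big).
\]
If $c=0$, then
\[
n\,\big|\hat\Omega_n^{-1/2}\hat H_n\Log_{\hat x_n}x^0_\star\big|^2\wto\chi^2_m .
\]
\end{theorem}

Inverting the last statistic gives a confidence region for the Fr\'echet mean that is computed from the heat kernel and the sample alone. When $b\neq0$, the first statement shows that the scale $t_n\asymp n^{-1/2}$ is where the bias begins to matter.

\subsection{A Gap in the Rates of Fr\'echet Means}

When $H$ is positive definite, $x^0_n$ satisfies the CLT at the rate $n^{-1/2}$ \citep{hotz,qyy}. The other case is separated from this one by a gap.

\begin{theorem}\label{thm:gap}
Let $\psi$ be Lipschitz and let $H$ be singular. There is a constant $C$ such that for all $\epsilon>0$,
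\[
\limsup_{n\to\infty}\bbp\big[d(x^0_n,x^0_\star)\le\epsilon n^{-1/4}\big]\le C\epsilon^2 .
\]
On the flat Klein bottle there is a smooth positive density for which $H$ is singular and $d(x^0_n,x^0_\star)=O_\bbp(n^{-1/4})$.
\end{theorem}

\section{Examples}\label{sec:examples}

The two surfaces below prove the optimality statements of Section~\ref{sec:rates}. Since $\cost^t$ is additive on Riemannian products, multiplying them by flat tori gives examples in all higher dimensions.

\subsection{A Perturbed Sphere}

Fix $0<\epsilon<1/2$ and a smooth function $\eta:[0,\pi]\to[0,1]$ that vanishes near $0$ and equals $1$ near $\pi$. Consider the metric
\[
g_\epsilon=\mathrm dr^2+\sin^2r\,\big(1+2\epsilon\,\eta(r)\cos2\theta\big)^2\mathrm d\theta^2 .
\]
Near $r=0$ it is the round metric. Near $r=\pi$ it is the round metric in the polar coordinates $(\pi-r,\vartheta)$, where $\vartheta=\theta+\epsilon\sin2\theta$. So $g_\epsilon$ is a smooth metric on the sphere. In the coordinates $(r,\theta+\epsilon\eta(r)\sin2\theta)$ it tends smoothly to the round metric as $\epsilon\to0$.

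Let $p_0$ and $p_\pi$ be the poles, and let $v$ be the unit vector at $p_0$ in the direction $\theta=0$. Since $|\grad r|=1$, every meridian is a minimizing geodesic from $p_0$ to $p_\pi$. The geodesics from $p_0$ refocus perfectly, but their angles are distorted by the map $\theta\mapsto\vartheta$.

\begin{proposition}\label{prop:sphere}
Let $\psi\in C^{1,1}$ be nonnegative with $\psi(p_\pi)>0$. There is $c>0$ such that for all small $t>0$,
\[
\hess_{p_0}(F^t_\psi)(v,v)-\hess_{p_0}(F^0_\psi)(v,v)\ge c\,t\log(1/t).
\]
\end{proposition}

The proof is in Appendix~\ref{app:example}.

\subsection{Klein Bottle}\label{sec:klein}

Let $\M$ be the quotient of $\bbr^2$ by the group generated by $(y_1,y_2)\mapsto(y_1+1,-y_2)$ and $(y_1,y_2)\mapsto(y_1,y_2+1)$. It has area one. We compute the Fr\'echet function $F^0_1$ of the uniform distribution at $x=(x_1,x_2)$ with $|x_2|\le1/2$.

Put $\delta=2|x_2|$ and $q=\delta(1-\delta)$. After translating $x$ to the origin, and reflecting if necessary, the orbit of $x$ consists of the points $(j,k)$ with $j$ even and $(j,k+\delta)$ with $j$ odd. Its Voronoi cell is
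\[
|y_2|\le\tfrac12,\qquad |y_1|\le\min_{c\in\{\delta,\delta-1\}}\tfrac12(1+c^2-2cy_2)=\tfrac12\big(1+q\,u(y_2)\big).
\]
Here $u$ is piecewise linear, with $u(\pm\frac12)=-1$ and a single break at $u(\delta-\frac12)=1$. On $[-\frac12,\frac12]$ we have $\int u=\int u^3=0$, $\int u^2=\frac13$ and $\int y_2^2u=-\frac q6$. The integrals of $y_1^2$ and $y_2^2$ over the cell are therefore $(1+q^2)/12$ and $1/12-q^2/6$. Hence
\begin{equation}\label{eq:klein}
F^0_1(x)=\frac16-\frac{q^2}{12}=\frac16-\frac13x_2^2+\frac43|x_2|^3-\frac43x_2^4 ,
\end{equation}
which is not $C^3$ along $x_2=0$.

Now let $o$ be the image of the origin. Let $\mu$ be the mixture, with weights $\frac34$ and $\frac14$, of the uniform distribution and a smooth radial distribution supported in a ball of small radius $\epsilon$ around $o$. On a neighborhood of $o$ that does not depend on $\epsilon$, the second component has Fr\'echet function $|x|^2+\text{const}$. There,
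\begin{equation}\label{eq:klein2}
F^0_\mu(x)-F^0_\mu(o)=\tfrac14x_1^2+|x_2|^3-x_2^4 .
\end{equation}
As $\epsilon\to0$, the left side converges to the right side uniformly on the fundamental domain $[-\frac12,\frac12]^2$, and the right side vanishes only at $o$. So for small $\epsilon$ the point $o$ is the unique Fr\'echet mean of $\mu$, and $H$ is singular.

\section{Discussion}

After averaging against a density, Varadhan's theorem survives two derivatives on every compact manifold. The error is of order $t$, apart from a logarithm created by focusing geodesics. This makes the diffusion Fr\'echet function a quantitative tool for inference on Fr\'echet means when the cut locus is unknown.

Several questions remain. We do not know whether the rate $t\log(1/t)$ holds for densities that are only Lipschitz. Our constants come from compactness, and it would be useful to express them through curvature and injectivity radius. We also make no claim that the estimator in Theorem~\ref{thm:hessest} is minimax optimal.

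\section{AI Usage Disclosure}

This paper, including its proofs, was written by an AI system.

\begin{thebibliography}{99}\small
\bibitem[Bhattacharya and Patrangenaru(2005)]{bp} Bhattacharya, R. and V. Patrangenaru (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. \emph{Ann. Statist.} 33, 1225--1259.
\bibitem[Cao(2026)]{cao} Cao, Y. (2026). Uniform limit theorems for diffusion means on compact Riemannian manifolds. arXiv:2601.02832.
\bibitem[Delalande(2022)]{delalande} Delalande, A. (2022). Nearly tight convergence bounds for semi-discrete entropic optimal transport. \emph{AISTATS}. arXiv:2110.12678.
\bibitem[Eltzner et~al.(2023)]{ehhs} Eltzner, B., P. Hansen, S. F. Huckemann, and S. Sommer (2023). Diffusion means in geometric spaces. \emph{Bernoulli} 29, 3141--3170.
\bibitem[Eltzner and Huckemann(2019)]{eh} Eltzner, B. and S. F. Huckemann (2019). A smeary central limit theorem for manifolds with application to high-dimensional spheres. \emph{Ann. Statist.} 47, 3360--3381.
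\bibitem[Hamilton(1993)]{hamilton} Hamilton, R. S. (1993). A matrix Harnack estimate for the heat equation. \emph{Comm. Anal. Geom.} 1, 113--126.
\bibitem[Hotz and Huckemann(2015)]{hh} Hotz, T. and S. Huckemann (2015). Intrinsic means on the circle: uniqueness, locus and asymptotics. \emph{Ann. Inst. Statist. Math.} 67, 177--193.
\bibitem[Hotz et~al.(2024)]{hotz} Hotz, T., H. Le, and A. T. A. Wood (2024). Central limit theorem for intrinsic Fr\'echet means in smooth compact Riemannian manifolds. \emph{Probab. Theory Related Fields} 189, 1219--1246.
\bibitem[Itoh and Tanaka(2001)]{it} Itoh, J. and M. Tanaka (2001). The Lipschitz continuity of the distance function to the cut locus. \emph{Trans. Amer. Math. Soc.} 353, 21--40.
\bibitem[Li and Nirenberg(2005)]{ln} Li, Y. and L. Nirenberg (2005). The distance function to the boundary, Finsler geometry, and the singular set of viscosity solutions of some Hamilton--Jacobi equations. \emph{Comm. Pure Appl. Math.} 58, 85--146.
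\bibitem[Ludewig(2019)]{ludewig} Ludewig, M. (2019). Strong short-time asymptotics and convolution approximation of the heat kernel. \emph{Ann. Global Anal. Geom.} 55, 371--394. Numbering as in arXiv:1607.05152.
\bibitem[Lytchak and Huckemann(2025)]{lh} Lytchak, A. and S. F. Huckemann (2025). Zero probability of the cut locus of a Fr\'echet mean on a Riemannian manifold. arXiv:2508.00747.
\bibitem[Molchanov(1975)]{molchanov} Molchanov, S. A. (1975). Diffusion processes and Riemannian geometry. \emph{Russian Math. Surveys} 30(1), 1--63.
\bibitem[Neel(2007)]{neel} Neel, R. (2007). The small-time asymptotics of the heat kernel at the cut locus. \emph{Comm. Anal. Geom.} 15, 845--890.
\bibitem[Neel and Sacchelli(2020)]{ns} Neel, R. W. and L. Sacchelli (2020). Uniform, localized asymptotics for sub-Riemannian heat kernels and diffusions. arXiv:2012.12888.
\bibitem[Qiu et~al.(2026)]{qyy} Qiu, R., Y. Yao, and Z. Yu (2026). Moving cut loci and Gaussian fluctuations of intrinsic Huber means on compact Riemannian manifolds. arXiv:2611.15177.
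\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Varadhan(1967)]{varadhan} Varadhan, S. R. S. (1967). On the behavior of the fundamental solution of the heat equation with variable coefficients. \emph{Comm. Pure Appl. Math.} 20, 431--455.
\end{thebibliography}

\appendix

\section{Notations}

The letters $C,c$ denote positive constants that do not depend on $t\in(0,1]$ or on the spatial variables, and $O(\cdot)$ has the same uniformity. A dot between two tangent vectors is their inner product. For a function of $z$, a prime means evaluation at a second point $z'$. Derivatives of a function $f$ of one real variable are written $\dot f,\ddot f$.

\section{Technical Results from Riemannian Geometry}\label{app:geometry}

We use the following known estimates.

\begin{lemma}[{\citealp[Theorems 1.1 and 3.5]{ludewig}}]\label{lem:ludewig}\leavevmode
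\begin{enumerate}
\item The function $(2\pi t)^{m/2}e^{d^2(x,y)/2t}K(t,x,y)$ extends smoothly to $[0,1]\times\{(x,y):y\notin\Cut_x\}$. Its value at $t=0$ is $\Theta(x,y)^{-1/2}$.
\item Every derivative of $K$ in $(t,x,y)$ is $O(t^{-k}e^{-d^2(x,y)/2t})$ on $(0,1]\times\M\times\M$, with $k$ depending on the order of the derivative.
\end{enumerate}
\end{lemma}

In particular $\tcost^t$ is smooth up to $t=0$ off the cut locus, and there $\partial_t\tcost^t\to\log\Theta$. At the cut locus we use the next representation. Its useful feature is that the phase is built from exact solutions of $|\grad_y\rho|=1$.

\begin{lemma}\label{lem:rep}
Let $x_0\ne y_0$. There are open balls $U\ni x_0$ and $Y\ni y_0$, a geodesic sphere $\Sp$ centered at $y_0$, and functions $a(x,z)>0$ and $\alpha(t,x,y,z)$, smooth on $[0,1]\times\overline U\times\overline Y\times\Sp$, with the following properties. Put
\[
\rho=a(x,z)+d(z,y),\qquad \phi=\frac{\rho^2}{2t}+\alpha,\qquad Z=t^{-\frac{m-1}2}\int_\Sp e^{-\phi}\dd z .
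\]
\begin{enumerate}
\item The function $\rho$ is smooth. For $y\in\overline Y$, the map $z\mapsto\omega(y,z)=\grad_y\rho$ is a diffeomorphism from $\Sp$ onto the unit sphere of $T_y\M$.
\item We have $\min_z\rho=d(x,y)$. For $(x,y)=(x_0,y_0)$, the set $\Sp_0$ of minimizers consists of the points where minimizing geodesics from $x_0$ to $y_0$ cross $\Sp$. For $z$ near $\Sp_0$, $a(x,z)=d(x,z)$.
\item We have $Z\ge ce^{-d^2(x,y)/2t}$ and $\tcost^t=-2t\log Z+R$, where $R$ and all its derivatives in $(t,x,y)$ are bounded on $(0,1]\times U\times Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sp$ bound the ball $\mathcal B$ of radius $r$ around $y_0$, where $4r$ is less than both $d(x_0,y_0)$ and the injectivity radius. Let $\nu$ be the outer normal. Since $\omega(y_0,z)=-r^{-1}\Log_{y_0}z$, the diffeomorphism property in (i) holds for small $Y$. We may also assume $\partial_\nu d(z,y)>0$.

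A point $z\in\Sp_0$ is interior to a minimizing geodesic. So $z\notin\Cut_{x_0}$ and $\partial_\nu d(x_0,z)=-1$. Choose open sets $\Sp_0\subset\Sp_1\Subset\Sp_2\subset\Sp$, and shrink $U$ and $Y$, so that for some $\epsilon>0$ and all $(x,y)\in\overline U\times\overline Y$:
\begin{itemize}
\item $z\notin\Cut_x$ and $\partial_\nu d(x,z)<0$ for $z\in\overline{\Sp_2}$;
\item $d(x,z)+d(z,y)\ge d(x,y)+\epsilon$ for $z\notin\Sp_1$.
\end{itemize}
Take $\chi\in C^\infty_c(\Sp_2)$ with $0\le\chi\le1$ and $\chi=1$ on $\Sp_1$, and set
\[
a=\chi\, d(x,z)+(1-\chi)\operatorname{diam}\M .
\]
Then $a\ge d(x,z)$, with equality on $\Sp_1$, and (ii) follows. At a minimizer $z_*$ of $\rho$ we have $\rho^2\le d^2(x,y)+Cd^2(z,z_*)$. This gives the lower bound for $Z$, whatever smooth $\alpha$ is chosen.

Let $K_1=K(t-\tau,x,z)$ and $K_2=K(\tau,z,y)$. The integral of $K_1K_2$ over $z\in\mathcal B$ tends to $K(t,x,y)$ as $\tau\to0$, and to $0$ as $\tau\to t$. Differentiating in $\tau$ and applying Green's formula gives
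\[
K(t,x,y)=\frac12\int_0^t\int_\Sp\big(K_2\,\partial_\nu K_1-K_1\,\partial_\nu K_2\big)\dd z\dd\tau .
\]
Substitute $\tau=\lambda t$, and write $d_1=d(x,z)$ and $d_2=d(z,y)$. Then
\[
\frac{d_1^2}{1-\lambda}+\frac{d_2^2}{\lambda}=(d_1+d_2)^2+u^2,\qquad u=d_1\sqrt{\frac{\lambda}{1-\lambda}}-d_2\sqrt{\frac{1-\lambda}{\lambda}} .
\]
The map $\lambda\mapsto u$ is a diffeomorphism from $(0,1)$ onto $\bbr$, and $\lambda^{-1}+(1-\lambda)^{-1}\le C(1+u^2)$.

Call a term negligible if it, and each of its derivatives in $(t,x,y)$, is $O(t^{-k}e^{-(d^2(x,y)+c)/2t})$ for some $k$ and some $c>0$. Let $\zeta\in C_c^\infty(0,1)$ equal $1$ wherever $|u|\le1$ for some $(x,y,z)$. By Lemma~\ref{lem:ludewig}(ii), inserting the factor $\chi(z)\zeta(\lambda)$ changes the integral by a negligible term. By Lemma~\ref{lem:ludewig}(i), what remains has the form
\[
t^{\frac12-m}\int_\Sp\chi\,e^{-(d_1+d_2)^2/2t}A\dd z,\qquad A=t^{-\frac12}\int_\bbr e^{-u^2/2t}A_0(t,u,x,y,z)\dd u .
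\]
Here $A_0$ is smooth for $t\in[0,1]$ and $z\in\Sp_2$, and compactly supported in $u$. It is positive at $t=u=0$, because $\partial_\nu d_1<0<\partial_\nu d_2$.

The function $A$ is obtained by applying the one-dimensional heat semigroup to $A_0$. So it is smooth up to $t=0$, and it is positive on the support of $\chi$ for small $t$. For these $t$ put $\alpha=-\chi\log A$, and extend $\alpha$ smoothly to $t\in[0,1]$. The last displayed integral over $\Sp$ and the integral defining $Z$ have the same integrand on $\Sp_1$, and both are negligible over its complement. Hence $t^{m/2}K-Z$ is negligible.

Each derivative of $Z$ is $O(t^{-k}e^{-d^2(x,y)/2t})$. With the lower bound for $Z$, this shows that $t^{m/2}K/Z-1$ and all its derivatives are $O(e^{-c/t})$. Thus $R=-mt\log2\pi-2t\log(t^{m/2}K/Z)$ satisfies (iii).
\end{proof}

\section{Estimates for the Gibbs Measure}\label{app:gibbs}

We work in the setting of Lemma~\ref{lem:rep}, and let $x=x(s)$ run along a unit speed geodesic in $U$. All constants are uniform over such geodesics. A function is \emph{regular} if it and all its derivatives in $s,y,z$ are bounded uniformly in $t$. Define
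\[
\ell=-\phi-\log Z,\qquad w=t^{-\frac{m-1}2}e^{\ell},\qquad \av{f}=\int_\Sp f\,w\dd z,\qquad L=1+|\ell| .
\]
Thus $w$ is a probability density on $\Sp$. By Lemma~\ref{lem:rep}(iii),
\begin{equation}\label{eq:ellbound}
e^\ell\le Ce^{-c(\rho-d(x,y))/t}\le C.
\end{equation}
Differentiating $\tcost^t=-2t\log Z+R$, and using $t\partial_t\phi=-\phi+\alpha+t\partial_t\alpha$, we obtain
\begin{equation}\label{eq:derivs}
\partial_s\tcost^t=\av{B_1},\qquad \partial_t\tcost^t=2\av{\ell}+\av{B_2}.
\end{equation}
Here $B_1=2t\partial_s\phi+\partial_sR$ and $B_2=m-1+2\alpha+2t\partial_t\alpha+\partial_tR$ are regular.

\subsection{A Pointwise Identity}

By Lemma~\ref{lem:rep}(i), the differential $\mathrm d_z\omega$ maps $T_z\Sp$ isomorphically onto $\omega^\perp$. So there is a unique regular vector $V(s,y,z)\in\omega^\perp$ with $V\cdot\mathrm d_z\omega=-\mathrm d_z\partial_sa$. For each fixed $z$, define two vector fields in the variables $(s,y)$:
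\[
X=\partial_s+V(s,y,z)\cdot\nabla_y,\qquad N=\omega(y,z)\cdot\nabla_y .
\]
For a second point $z'\neq z$ put
\begin{gather*}
D=\rho'-\rho,\qquad P=\tfrac12(\rho+\rho'),\qquad q=|\omega'-\omega|^2,\\
\delta=\phi'-\phi=\ell-\ell',\qquad E=1+|\delta|,\qquad \kappa=\frac{qP}{2t},\qquad \sigma=\frac{2XD}{q}.
\end{gather*}
The quantity $q$ is comparable to $d^2(z,z')$, and $P\ge c$. We have
\begin{equation}\label{eq:XD}
ND=\omega\cdot\omega'-1=-\tfrac12q,\qquad XD=\partial_sa'-\partial_sa+V\cdot(\omega'-\omega).
\end{equation}
By the choice of $V$, the function $XD$ vanishes to second order at $z'=z$, for all $(s,y)$. The same is then true of its derivatives in $(s,y)$, and of those of $q$. Hence $XD$, $X^2D$, $NXD$ and $Nq$ are all $O(q)$. It follows that
\[
\sigma=O(1),\qquad N(\sigma^2\kappa)=O(\kappa).
\]
Since $\delta=DP/t+\alpha'-\alpha$, we have $D/t=O(E)$. The product rule now gives
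\begin{equation}\label{eq:delta}
N\delta=-\kappa+O(E),\qquad X\delta=\sigma\kappa+O(E),\qquad X^2\delta=O(\kappa+E).
\end{equation}

For a function $h(z,z')$, write $\overline h(z)=\int_\Sp h\,w'\dd z'$. Define
\[
\kappa_j=\overline{\sigma^j\kappa}\quad(j=0,1,2),\qquad \Gamma=\kappa_0\kappa_2-\kappa_1^2,\qquad \Er=\overline{\kappa E}+\kappa_0\overline E+\overline{E^2}.
\]
The quantities $1$, $|\kappa_j|$, $\overline E$ and $(\overline E)^2$ are all $O(\Er)$. Expanding the square shows that
\begin{equation}\label{eq:gram}
\Gamma(z)=\frac12\iint\kappa(z,z')\kappa(z,z'')\big(\sigma(z,z')-\sigma(z,z'')\big)^2w(z')w(z'')\dd z'\dd z''.
\end{equation}
In particular $0\le\Gamma\le Ct^{-2}$.

\begin{lemma}\label{lem:identity}
We have $X\ell=O(\Er)$ and $N\ell=-\kappa_0+O(\overline E)$. For $f\in C^2(\bbr)$, evaluated at $\ell$,
\[
X^2(wf)+N\big(w(f+\dot f)\kappa_2\big)=-w\,(2f+3\dot f+\ddot f)\,\Gamma+O\big(w\,(|f|+|\dot f|+|\ddot f|)\,\Er\big).
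\]
\end{lemma}

\begin{proof}
We have $w=1/\int e^{-\delta}\dd z'$ and $w'=we^{-\delta}$. So for $T=X$ or $T=N$,
\[
T\ell=\overline{T\delta},\qquad T\overline h=\overline{Th}-\overline{h\,T\delta}+\overline h\;\overline{T\delta}.
\]
By \eqref{eq:delta}, $X\ell=\kappa_1+O(\overline E)$ and $N\ell=-\kappa_0+O(\overline E)$. Taking $h=X\delta$ and $h=\sigma^2\kappa$ gives
\[
X^2\ell=-\overline{\sigma^2\kappa^2}+\kappa_1^2+O(\Er),\qquad N\kappa_2=\overline{\sigma^2\kappa^2}-\kappa_0\kappa_2+O(\Er).
\]
Therefore
\[
X^2\ell+N\kappa_2=-\Gamma+O(\Er),\qquad (X\ell)^2+\kappa_2N\ell=-\Gamma+O(\Er).
\]
By the chain rule, the left side of the claimed identity equals $w(f+\dot f)$ times the first of these expressions, plus $w(f+2\dot f+\ddot f)$ times the second.
\end{proof}

\subsection{Integrability of the Error}

From now on $Y_0$ is any compact subset of $Y$, and constants may depend on it. Put $W=e^{-\ell/4}$. By \eqref{eq:ellbound}, $W\ge c$. Moreover $L^k\le C_kW$ for every $k$, and $Le^{L/8}\le CW$.

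\begin{lemma}\label{lem:weighted}
For every $k\ge0$,
\[
\int_{Y_0}\av{W(1+\kappa_0)}\dd y\le C,\qquad \int_{Y_0}\av{L^k\Er}\dd y\le C_k .
\]
\end{lemma}

\begin{proof}
The function $\rho-d(x,y)$ is nonnegative on the closed manifold $\Sp$ and has bounded second derivatives in $z$. Hence $|\mathrm d_z\rho|^2\le C(\rho-d(x,y))$. By \eqref{eq:ellbound},
\[
\av{W^2}=t^{-\frac{m-1}2}\int_\Sp e^{\ell/2}\dd z\le Ct^{-\frac{m-1}2}\int_\Sp e^{-c|\mathrm d_z\rho|^2/t}\dd z .
\]
For fixed $(s,z)$, the map $y\mapsto\mathrm d_z\rho\in T^*_z\Sp$ has differential $v\mapsto v\cdot\mathrm d_z\omega$. So it is a submersion onto an open subset of an $(m-1)$-dimensional space, uniformly in $(s,z)$. Integrating first in $y$ gives
\begin{equation}\label{eq:W2}
\int_{Y_0}\av{W^2}\dd y\le C .
\end{equation}

Next, $N(wW)=\frac34wW(-\kappa_0+O(\overline E))$ by Lemma~\ref{lem:identity}. Multiply by a nonnegative $\chi\in C_c^\infty(Y)$ that equals $1$ on $Y_0$, integrate by parts in $y$, and integrate in $z$. Since $E\le L+L'\le C(W+W')$, we get
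\[
\int\chi\av{W\kappa_0}\dd y\le C\int_{\operatorname{supp}\chi}\av{W(1+\overline E)}\dd y\le C\int_{\operatorname{supp}\chi}\av{W^2}\dd y\le C .
\]
Together with \eqref{eq:W2}, this proves the first estimate.

Finally, let $z,z',z''$ be independent with density $w$. Then $\av{L^k\Er}$ is at most $C_k$ times the expectation of
\[
\big(1+\kappa(z,z')\big)\big(W(z)+W(z')+W(z'')\big).
\]
The function $\kappa$ is symmetric and satisfies $\kappa(z,z')\le C(\kappa(z'',z)+\kappa(z'',z'))$. So this expectation is at most $C\av{W(1+\kappa_0)}$.
\end{proof}

\subsection{Integrated Second Derivatives}

\begin{proposition}\label{prop:core}
Let $\psi$ be smooth and supported in $Y_0$. Let $B$ be regular, and let $f\in C^2(\bbr)$ satisfy $|f|+|\dot f|+|\ddot f|\le C_0(1+|\cdot|)$. Then, with constants that may depend on $B$ and $C_0$,
\begin{gather}
\int_{Y_0}\av{\Gamma}\dd y\le C,\label{eq:mass}\\
|\nabla_{(s,y)}\av{B}|\le C(1+\av{\kappa_0}),\qquad\Big|\partial_s^2\int\psi\av{B}\dd y\Big|\le C\|\psi\|_1,\label{eq:B}\\
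\Big|\partial_s\int\psi\av{f(\ell)}\dd y\Big|\le C\|\psi\|_1\int_{Y_0}\av{(|f|+|\dot f|)\Er}\dd y,\label{eq:f1}\\
\partial_s^2\int\psi\av{f(\ell)}\dd y=-\int\psi\av{(2f+3\dot f+\ddot f)\Gamma}\dd y+O(\|\psi\|_2).\label{eq:f2}
\end{gather}
\end{proposition}

\begin{proof}
Fix $z$. Put $k=\psi B$, and let $X^\dagger k=Xk+k\dv_yV$. By the divergence theorem,
\begin{align*}
\partial_s\int k\,wf\dd y&=\int\big(X^\dagger k\cdot wf+k\,X(wf)\big)\dd y,\\
\partial_s^2\int k\,wf\dd y&=\int\big((X^\dagger)^2k\cdot wf+2X^\dagger k\cdot X(wf)+k\,X^2(wf)\big)\dd y .
\end{align*}
Since $X(wf)=w(f+\dot f)X\ell$ and $X\ell=O(\Er)$, the first line gives \eqref{eq:f1}.

In the second line, $(X^\dagger)^2k=B\hess\psi(V,V)+O(\|\psi\|_1)$. We substitute Lemma~\ref{lem:identity} for $X^2(wf)$ and use
\[
-\int k\,N\big(w(f+\dot f)\kappa_2\big)\dd y=\int\dv_y(k\omega)\,w(f+\dot f)\kappa_2\dd y .
\]
After integration in $z$, every error term is bounded by $C\|\psi\|_1\int_{Y_0}\av{L\Er}\dd y$. So Lemma~\ref{lem:weighted} gives
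\begin{equation}\label{eq:master}
\partial_s^2\int\psi\av{Bf}\dd y=-\int\psi\av{B(2f+3\dot f+\ddot f)\Gamma}\dd y+\int\av{Bf\hess\psi(V,V)}\dd y+O(\|\psi\|_1).
\end{equation}
With $B=1$ this is \eqref{eq:f2}.

Now take $B=f=1$, and replace $\psi$ by a fixed nonnegative $\chi\in C_c^\infty(Y)$ that equals $1$ on $Y_0$. The left side of \eqref{eq:master} vanishes, because $\av1=1$. Since $\Gamma\ge0$, we obtain \eqref{eq:mass}.

For any derivative $\nabla$ in $(s,y)$,
\[
\nabla\av B=\av{\nabla B}-\frac12\iint(B'-B)(\nabla\phi'-\nabla\phi)\,ww'\dd z\dd z' .
\]
Both $B$ and $t\nabla\phi$ are uniformly Lipschitz in $z$. This proves the first part of \eqref{eq:B}.

Finally, take $f=1$ in \eqref{eq:master}. The first integral on the right is $O(\|\psi\|_0)$ by \eqref{eq:mass}. After one integration by parts, the second is at most
\[
C\|\psi\|_1\int_{Y_0}|\nabla_y\av{B\,V\otimes V}|\dd y .
\]
This is $O(\|\psi\|_1)$ by the first part of \eqref{eq:B}, applied to the components of $B\,V\otimes V$, and by Lemma~\ref{lem:weighted}.
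\end{proof}

\section{Proofs}

\subsection{Proofs of Section \ref{sec:rates}}

We first make two reductions. By mollification it suffices to prove the estimates at positive times for smooth $\psi$. Mollification can be chosen to preserve nonnegativity and to increase each $\|\psi\|_k$ by at most a constant factor. For fixed $t>0$, all derivatives of $F^t_\psi$ pass to the limit.

Next fix $x_0$. Cover $\M$ by a small ball around $x_0$ and finitely many balls $Y$ from Lemma~\ref{lem:rep}, and split $\psi$ by a nonnegative partition of unity. For $x$ near $x_0$, the first piece only involves a region where $\tcost^t$ is smooth up to $t=0$, so it satisfies all the estimates. By compactness in $x_0$, we may thus assume that $x\in U$ and that $\psi$ is supported in a compact set $Y_0\subset Y$. We evaluate derivatives along $x(s)=\Exp_x(sv)$ at $s=0$, where $|v|=1$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
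Combine \eqref{eq:derivs}, \eqref{eq:mass}, \eqref{eq:B}, and \eqref{eq:f2} with $f(\ell)=\ell$. This gives
\begin{equation}\label{eq:key}
\partial_t\hess_x(F^t_\psi)(v,v)=-4\int\psi\av{\ell\,\Gamma}\dd y+O(\|\psi\|_2).
\end{equation}
Since $\psi\ge0$, $\Gamma\ge0$ and $\ell\le C$, the lower bound in \eqref{eq:main} follows from \eqref{eq:mass}.

For the upper bound, let $\Lambda\ge0$. We have $L\le\Lambda+Ce^{-\Lambda/8}W$ and $\Gamma\le Ct^{-2}$. So \eqref{eq:mass} and Lemma~\ref{lem:weighted} give
\[
\int_{Y_0}\av{L\Gamma}\dd y\le C\Lambda+Ct^{-2}e^{-\Lambda/8}.
\]
The choice $\Lambda=16\log(1/t)$ proves \eqref{eq:main}.

The bounds in \eqref{eq:main} are integrable at $t=0$, so the Hessians converge uniformly. By Varadhan's theorem $\tF^t_\psi\to F^0_\psi$ uniformly, and hence in $C^2$. Integrating \eqref{eq:main} gives \eqref{eq:rate}. The operator $\hess(F^t_\psi)-\hess(F^0_\psi)+Ct\|\psi\|_2I$ is nonnegative, so its norm is at most its trace. Laplacians integrate to zero over $\M$, and \eqref{eq:L1rate} follows.
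\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
Part (ii) follows from Proposition~\ref{prop:sphere}. For (i), by \eqref{eq:key} it suffices to show that $\int_{Y_0}\av{L\Gamma}\dd y\le C$.

At a point of $\Sp_0$, a null vector of the Hessian of $\rho(x_0,y_0,\cdot)$ would give a nonzero Jacobi field vanishing at both $x_0$ and $y_0$. So all minima are nondegenerate, and there are finitely many. After shrinking $U$ and $Y$, we find balls $\Sp^i\subset\Sp$ with disjoint closures and smooth local minimizers $z_i(x,y)\in\Sp^i$ such that
\[
\rho\ge\rho_i+c\,d^2(z,z_i)\ \text{ on }\Sp^i,\qquad \rho\ge d(x,y)+c\ \text{ outside }\textstyle\bigcup_i\Sp^i .
\]
Here $\rho_i=\rho(x,y,z_i)\ge d(x,y)$. The gradients $\grad_y\rho_i=\omega(y,z_i)$ are distinct unit vectors.

By \eqref{eq:gram}, $\av{L\Gamma}$ is an integral over triples $(z,z',z'')$. By \eqref{eq:ellbound},
\[
wL\le Ct^{-\frac{m-1}2}e^{-c(\rho-d(x,y))/t}.
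\]
So triples with a point outside the balls make an exponentially small contribution. Consider the triples assigned to three given balls, of which exactly $k$ are distinct. The function $\kappa(z,z')\kappa(z,z'')(\sigma(z,z')-\sigma(z,z''))^2$ is at most $Ct^{-2}$ times a product of $3-k$ squared distances, each between two points of the same ball. This follows from $\kappa\le Cq/t$ and $\sigma=O(1)$, except when $z'$ and $z''$ share a ball that does not contain $z$. In that case we use that $\sigma(z,\cdot)$ is Lipschitz on this ball.

Gaussian integration in $z,z',z''$ bounds the contribution of these triples by
\[
Ct^{1-k}\exp\Big(-\frac ct\max_{i,j}|\rho_i-\rho_j|\Big),
\]
where $i,j$ run over the $k$ balls. Up to three distinct points of a Euclidean sphere are affinely independent. So the $k-1$ differences between one $\rho_i$ and the others form a submersion in $y$, and the integral of the exponential over $Y_0$ is $O(t^{k-1})$. This proves the bound.
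\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:third}]
By \eqref{eq:derivs} and \eqref{eq:B},
\[
|\partial_s\cost^t|\le C,\qquad |\partial_s^2\cost^t|\le C(1+\av{\kappa_0}),\qquad |\partial_s^3F^t_\psi|\le C\|\psi\|_1 .
\]
Lemma~\ref{lem:weighted} and polarization give the first estimate in \eqref{eq:third}. Polarization also bounds the symmetrization of $\nabla^3F^t_\psi$. By the Ricci identity, the full tensor differs from its symmetrization by curvature terms applied to $\grad F^t_\psi$, and these are $O(\|\psi\|_0)$. This proves \eqref{eq:third}.

The maps $\psi\mapsto\tF^t_\psi$ are therefore uniformly bounded from $C^0$ to $C^2$. By Theorem~\ref{thm:main} and linearity, they converge as $t\to0^+$ for smooth $\psi$, and hence for continuous $\psi$. For Lipschitz $\psi$, the uniform Lipschitz bound on the Hessians passes to the limit. The last assertion follows from \eqref{eq:klein}.
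\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:first}]
By \eqref{eq:derivs} and Lemma~\ref{lem:weighted}, the functions $\partial_t\tcost^t(x,\cdot)$ are bounded in $L^2(\M)$. They converge almost everywhere to $\log\Theta(x,\cdot)$, and so they converge in $L^1$. Hence $\partial_t\tF^t_\psi\to G_\psi$ pointwise. By \eqref{eq:B}, \eqref{eq:f1} and Lemma~\ref{lem:weighted},
\begin{equation}\label{eq:C1}
\|\partial_t\tF^t_\psi\|_{C^1}\le C\|\psi\|_1 .
\end{equation}

Let $\psi$ be smooth. We claim that the gradients of $\partial_t\tF^t_\psi$ are equicontinuous. Take $\eta\in C_c^\infty(-2,2)$ with $\eta=1$ on $[-1,1]$. For $\Lambda\ge1$, write $\ell=f_\Lambda(\ell)+h_\Lambda(\ell)$, where $f_\Lambda(\ell)=\ell\,\eta(\ell/\Lambda)$. Then
\[
|f_\Lambda|+|\dot f_\Lambda|+|\ddot f_\Lambda|\le C\min(\Lambda,L),\qquad |h_\Lambda|+|\dot h_\Lambda|\le CL^2/\Lambda .
\]
By \eqref{eq:mass}, \eqref{eq:B} and \eqref{eq:f2}, the function $\int\psi\av{2f_\Lambda+B_2}\dd y$ has Hessian $O(\Lambda)$. By \eqref{eq:f1} and Lemma~\ref{lem:weighted}, the function $2\int\psi\av{h_\Lambda}\dd y$ has gradient $O(1/\Lambda)$. Their sum is $\partial_t\tF^t_\psi$. So its gradient oscillates by at most $C(\Lambda r+1/\Lambda)$ on balls of radius $r$, and the choice $\Lambda=r^{-1/2}$ proves the claim.

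The Arzel\`a--Ascoli theorem now gives $\partial_t\tF^t_\psi\to G_\psi$ in $C^1$. By \eqref{eq:C1} this extends to all $\psi\in C^1(\M)$. Integration in $t$ completes the proof.
\end{proof}

\subsection{Proofs of Section \ref{sec:stat}}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
We know that $\tF^t_\mu\to F^0_\mu$ in $C^2$. So for small $t$, all minimizers lie in a fixed convex ball around $x^0_\star$ on which $\hess(F^t_\mu)\ge cI$. Thus $x^t_\star$ is unique and tends to $x^0_\star$. For $t>0$ the implicit function theorem gives
\[
\frac{\mathrm d}{\mathrm dt}x^t_\star=-\hess_{x^t_\star}(F^t_\mu)^{-1}\grad_{x^t_\star}\big(\partial_t\tF^t_\mu\big).
\]
By Theorems~\ref{thm:third} and~\ref{thm:first}, the right side tends to $b$ as $t\to0^+$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hessest}]
In \eqref{eq:derivs}, each further $s$-derivative costs at most a factor $C/t$. Hence
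\begin{equation}\label{eq:pointwise}
\|\nabla^k_x\cost^t\|\le Ct^{1-k},\qquad k=1,2,3 .
\end{equation}
For a unit vector $v$ at $x$, the variables $\hess_x\cost^t(\cdot,\xi_i)(v,v)$ are bounded by $C/t$. By \eqref{eq:third}, their second moment is also at most $C/t$. By Bernstein's inequality, their average deviates from its mean by at most
\[
C\Big(\sqrt{\frac{u}{nt}}+\frac{u}{nt}\Big)
\]
with probability at least $1-2e^{-u}$. Take $u$ to be a large multiple of $\log n$, and apply a union bound over an $n^{-3}$-net of the unit tangent bundle. By \eqref{eq:pointwise}, the discretization error is at most $Ct^{-2}n^{-3}\le C/n$. This proves the first claim. The second follows by adding \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wald}]
Varadhan's theorem and the uniform law of large numbers for $F^0_n$ give $\|F^{t_n}_n-F^0_\mu\|_\infty\to0$ almost surely. So $\hat x_n\to x^0_\star$. By Theorems~\ref{thm:third} and~\ref{thm:hessest}, $\hess(F^{t_n}_n)\to\hess(F^0_\mu)$ uniformly, in probability. Hence $\hat H_n\to H$ in a local orthonormal frame. Integrating the Hessian along the geodesic from $x^0_\star$ to $\hat x_n$ gives
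\[
0=\grad_{x^0_\star}(F^{t_n}_n)+\big(H+o_\bbp(1)\big)\Log_{x^0_\star}\hat x_n .
\]
The vectors $\grad_{x^0_\star}\cost^{t_n}(\cdot,\xi_i)$ are uniformly bounded by \eqref{eq:pointwise}, and they converge almost surely to $-2\Log_{x^0_\star}\xi_i$. By Theorem~\ref{thm:first}, their mean is $t_n\grad_{x^0_\star}(G_\psi)+o(t_n)$. The Lindeberg CLT gives
\[
\sqrt n\,\grad_{x^0_\star}(F^{t_n}_n)\wto\mathcal N\big(c\grad_{x^0_\star}(G_\psi),\ \Omega\big),
\]
and the first assertion follows.

As $(t,x)\to(0,x^0_\star)$, the vector $\grad_x\cost^t(\cdot,y)$ converges uniformly for $y$ in compact subsets of $\M\setminus\Cut_{x^0_\star}$, and it is bounded everywhere. Since the cut locus is a null set, $\hat\Omega_n\to\Omega$ in probability. Finally, $-\Log_{\hat x_n}x^0_\star$ is the parallel transport of $\Log_{x^0_\star}\hat x_n$. Slutsky's lemma gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
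Use normal coordinates at $x^0_\star$, and let $v$ be a unit vector with $Hv=0$. By Theorem~\ref{thm:third},
\[
F^0_\mu(x)=F^0_\mu(0)+\tfrac12\,x\cdot Hx+O(|x|^3).
\]
Put $r=\epsilon n^{-1/4}$. Then $|F^0_\mu(x\pm rv)-F^0_\mu(x)|\le Cr^3$ for $|x|\le r$.

The loss $x\mapsto d^2(x,y)$ is uniformly Lipschitz, and it is differentiable at $0$ for almost every $y$. For such losses, \citet[Lemma 19.31]{vdv} gives
\[
\sqrt n\,\big[(F^0_n-F^0_\mu)(rh)-(F^0_n-F^0_\mu)(0)\big]=r\,\big(h\cdot Z_n+o_\bbp(1)\big)
\]
for every bounded random sequence $h$. Here $Z_n=-2n^{-1/2}\sum_i\Log_{x^0_\star}\xi_i\wto\mathcal N(0,\Omega)$. On the event $|x^0_n|\le r$, minimality therefore yields
\[
0\le F^0_n(x^0_n\pm rv)-F^0_n(x^0_n)\le Cr^3+n^{-1/2}r\,\big(\pm v\cdot Z_n+o_\bbp(1)\big).
\]
So on this event $|v\cdot Z_n|\le C\epsilon^2+o_\bbp(1)$. The limit of $v\cdot Z_n$ has a bounded density, which proves the estimate.

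For the last assertion, take the distribution of Section~\ref{sec:klein}. By \eqref{eq:klein2}, $F^0_\mu(x)-F^0_\mu(o)\ge c\,d^3(x,o)$ near $o$. Since the loss is Lipschitz, the expected oscillation of $\sqrt n(F^0_n-F^0_\mu)$ on a ball of radius $r$ around $o$ is $O(r)$. The rate theorem \citep[Theorem 5.52]{vdv}, with exponents $3$ and $1$, gives $d(x^0_n,o)=O_\bbp(n^{-1/4})$.
\end{proof}

\subsection{Proofs of Section \ref{sec:examples}}\label{app:example}

\begin{proof}[Proof of Proposition \ref{prop:sphere}]
Apply Lemma~\ref{lem:rep} with $x_0=p_0$ and $y_0=p_\pi$. Then $\Sp_0=\Sp$ and $a(x,z)=d(x,z)$. We work along $x(s)=\Exp_{p_0}(sv)$ at $s=0$. By the lower bound in \eqref{eq:rate}, we may replace $\psi$ by a smaller nonnegative function. So assume that $\psi$ is smooth, supported in $Y$ and positive at $p_\pi$.

We have $\rho(p_0,p_\pi,\cdot)\equiv\pi$. So for $d(y,p_\pi)\le t$, the oscillation of $\phi$ over $\Sp$ is bounded. For these $y$ it follows that $c\le w\le C$ and $\ell\le\frac12\log t+C$. By \eqref{eq:gram}, we also have $\Gamma\ge ct^{-2}Q(y,z)$, where
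\[
Q(y,z)=\iint q(z,z')q(z,z'')\big(\sigma(z,z')-\sigma(z,z'')\big)^2\dd z'\dd z''.
\]
The function $Q$ does not depend on $t$, and it is continuous by dominated convergence.

We claim that $Q(p_\pi,z)>0$ for all $z$. Otherwise $\sigma(z,\cdot)$ is constant for some $z$. By \eqref{eq:XD} and $q=2-2\,\omega\cdot\omega'$, the function $\partial_sa$ on $\Sp$ is then an affine function of $\omega$. At the point of $\Sp$ on the meridian $\theta$, we have $\partial_sa=-\cos\theta$ and $\omega=-(\cos\vartheta,\sin\vartheta)$. So there would be constants with
\[
\cos\theta=c_0+c_1\cos\vartheta+c_2\sin\vartheta\qquad\text{for all }\theta .
\]
The substitution $\theta\mapsto\theta+\pi$ gives $c_0=0$. The substitution $\theta\mapsto-\theta$ gives $c_2=0$, and $\theta=0$ gives $c_1=1$. But $\cos\theta\neq\cos\vartheta$ at $\theta=\pi/4$. This proves the claim.

Thus, for small $t$, we have $\Gamma\ge ct^{-2}$ and $-\ell\ge\frac12\log(1/t)-C$ on a disc of area at least $ct^2$. Elsewhere we use $\ell\le C$ and \eqref{eq:mass}. Formula \eqref{eq:key} then gives
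\[
\partial_t\hess_{p_0}(F^t_\psi)(v,v)\ge c\log(1/t)-C .
\]
Integrating from $0$ to $t$ proves the proposition.
\end{proof}

\end{document}
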